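# Bounding the Shapes of Individual Dose Responses for Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden confounder can make an observed dose response look unlike the response of any individual. We determine exactly which of a broad class of shapes it can disguise. The setting is a scalar treatment at fixed covariates, under the infinitesimal marginal sensitivity model (δMSM) in its Lipschitz form and without an anchor point. Consider any hypothesis that individual curves, with values in a compact metric space, respect a closed partial order. Examples include monotonicity of many outcomes, limits on slopes, and negative controls. We prove that two relative-risk inequalities of Cornfield's type are its only testable implications: whenever they hold, one confounder explains all doses at once. We also characterize J-shaped responses with person-specific nadirs, for a scalar outcome and a δMSM imposed on the confounder itself. This yields sharp lower bounds on how many people exceed their own best dose, and by how much. For scalar outcomes sampled independently within covariate strata, we give exact worst-case p-values for tests of monotonicity based on rank inversions, and finite-sample confidence bounds on overdosing that approach the sharp ones. The theorems assume no smoothness of responses in the dose.

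## 1 INTRODUCTION

Many disputes in observational science concern the shape of a curve. Light drinkers appear to fare better than abstainers, and one wants to know whether alcohol helps anybody. Marmarelis et al. [2022] open their study of continuous treatments with a simulation in which every subpopulation has a J-shaped response while the observed trend bends the other way. They then introduce the δMSM, which limits hidden confounding per unit of dose, and compute approximate ignorance intervals for the average response at each dose.

Intervals at separate doses do not settle the question that this simulation raises. To show that a confounder could have produced the data, one must exhibit a single population whose curves all have the proposed shape. Its assignment mechanism must respect the sensitivity model and reproduce the outcome distribution at a continuum of doses. We determine when such a population exists.

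### 1.1 RELATED WORKS.

Cornfield et al. [1959] showed that a confounder must be at least as imbalanced as the relative risk it explains. For continuous treatments, Jesson et al. [2022] and Dalal and Tchetgen Tchetgen [2025] bound average responses. Jeffrey Zhang [2025] bounds the average derivative under what we call the joint δMSM. His Remark 3 notes the difficulty of constructing one confounder that meets the constraints at all pairs of doses. Manski [1997] studies shape restrictions with unrestricted confounding. Kim et al. [2018] and Junzhe Zhang [2026] derive sharp bounds under Lipschitz restrictions on conditional means.

Without confounding, our first theorem reduces to the existence of monotone processes with given marginals [Strassen, 1965, Kamae and Krengel, 1978]; see Miller [2017] for space-time orders. Its proof combines Strassen's separation argument with the two-level weights of Dorn and Guo [2023]. Carrying multiplicative weights along paths is familiar from transport equations with a source term [Maniglia, 2007].

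Our later results use the relation between bounded scores and Laplace shifts. It is known in differential privacy [Dong et al., 2022, Fernandes et al., 2021], and its infinitesimal form appears in Jeffrey Zhang [2025]. Comparing rank patterns by coupling goes back to Yanagimoto and Okamoto [1969].

In the dose model of Rosenbaum [1989], worst-case p-values for general outcomes lead to hard optimization problems [Zhang et al., 2024], and Zhang and Heng [2024] give an asymptotic upper bound. Those analyses condition on the hidden confounders. Ours treats units as sampled from a population.

### 1.2 CONTRIBUTIONS.

Theorem 1 shows that Cornfield's inequalities are complete for every order hypothesis (§2). In particular, the higher-order propensities proposed as future work by Marmarelis et al. cannot refute any such hypothesis that survives at first order. The theorem also gives exact descriptions of identified sets (§2.1). Theorem 4 solves the case of J-shaped curves with personal nadirs (§2.2), and to our knowledge it is new even for randomized doses. Theorems 6 and 7 provide finite-sample inference for scalar outcomes (§3). Proofs are in §A–D.

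### 1.3 POTENTIAL OUTCOMES.

We fix a covariate value and omit it from the notation. The treatment $T$ has a density $p(\tau)>0$ on $[0,1]$. The outcome $Y$ lies in a compact metric space $E$. For hypotheses that depend only on ordering, real outcomes can first be mapped increasingly into $[0,1]$. Let $P_t$ be a version of the law of $Y$ given $T=t$.

**Definition 1** (Explanation). An *explanation* consists of a probability kernel $(K_\tau)_{\tau\in[0,1]}$ on a measurable space $\mathcal Z$ and a jointly measurable map $(t,z)\mapsto Y_t(z)$, such that $Y_t$ has law $P_t$ under $K_t$ for almost every $t$.

The hidden variable $Z$ holds everything that determines an individual's curve, and $K_\tau$ is its law given $T=\tau$. The definition says that $(T,Y_T(Z))$ has the observed law.

**Definition 2** (The δMSM). Fix $\Gamma\ge1$, write $L=\log\Gamma$, and consider the condition

$$K_\tau(B)\le\Gamma^{|\tau-\tau'|}K_{\tau'}(B)\quad\text{for all }\tau,\tau'. \tag{1}$$

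An explanation is *first-order* if (1) holds for every event $B$ determined by a single $Y_t$. It is *joint* if (1) holds for every measurable $B\subseteq\mathcal Z$.

**Interpretation.** By Bayes' rule, the first-order condition is the integrated form of the original bound $|\partial_\tau\log\{p(\tau|y_t)/p(\tau)\}|\le\log\Gamma$, with differentiability dropped. The joint condition imposes the same bound on complete propensities of every order. We do not impose the additional anchor assumption at $T=0$ used by Marmarelis et al.

### 1.4 TOWARDS HYPOTHESES ON SHAPE.

**Definition 3** (Order Hypothesis). Let $\preceq$ be a partial order on $[0,1]\times E$ with a closed graph. An explanation *obeys* $\preceq$ if $(s,Y_s(z))\preceq(t,Y_t(z))$ for all $z$ and all $s<t$.

In the following examples, $(s,y)\preceq(t,y')$ means that $s\le t$ and the stated condition holds.

| Hypothesis on every individual | Condition |
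|---|---|
| No effect | $y=y'$ |
| No outcome coordinate ever decreases | $y\le y'$ coordinatewise |
| The same, with negative controls | also $y_k=y'_k$ for each control $k$ |
| Slopes lie in a nonempty compact convex set $C$ | $y'-y\in(t-s)C$ |

An *up-set* $U\subseteq[0,1]\times E$ contains every point lying above one of its points. Its section at dose $t$ is $U_t=\{y:(t,y)\in U\}$.

## 2 THE FRAMEWORK

**Theorem 1** (Completeness of Cornfield's Inequalities). *For every order hypothesis and every $\Gamma\ge1$, the following are equivalent.*

1. *Some first-order explanation obeys $\preceq$.*
2. *Some joint explanation obeys $\preceq$.*
3. *There is a set $\mathcal T_0\subseteq[0,1]$ of full measure such that, for all $s<t$ in $\mathcal T_0$ and every closed up-set $U$,*

$$P_s(U_s)\le\Gamma^{t-s}P_t(U_t),\qquad 1-P_t(U_t)\le\Gamma^{t-s}\,[1-P_s(U_s)]. \tag{2}$$

The least confounding that can rescue the hypothesis is therefore

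$$\Gamma^\star=\inf_{\mathcal T_0}\ \sup_{s<t\text{ in }\mathcal T_0}\ \sup_U\ \max\left\{\frac{P_s(U_s)}{P_t(U_t)},\ \frac{1-P_t(U_t)}{1-P_s(U_s)}\right\}^{1/(t-s)},$$

where $0/0=1$. If $\Gamma^\star$ is finite it is attained, since a countable intersection of full-measure sets has full measure. It does not depend on the nominal propensity.

**Checking the condition.** Suppose the order is the product of the usual order on doses and a fixed order on $E$. Then $U_s\subseteq U_t$, so it suffices to check fixed up-sets of $E$. Also, $1-q/\Lambda\le\Lambda(1-q)$ whenever $q\le\frac12$ and $\Lambda\ge1$. Hence the first inequality in (2) suffices for an event whose probability stays at most $\frac12$. The second suffices for an event whose probability stays at least $\frac12$.

**The role of the δMSM.** The analogous statement fails for Rosenbaum's model, which bounds the ratio of the largest to the smallest value of $dK_t/dK_s$ by $\Gamma^{|t-s|}$. In a logistic location family with slope $\beta>0$, the odds of every event change by at most $e^{\beta|t-s|}$. Yet the likelihood ratio ranges between $e^{\pm\beta|t-s|}$, so explaining that family by no effect requires $\Gamma\ge e^{2\beta}$.

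### 2.1 DEALING WITH UNOBSERVED STATES.

Theorem 1 also applies when the ordered quantity is a state $W_t$ and the outcome is a function of it. The possible laws of $W_T$ given $T$ are exactly those that satisfy (2) and project onto the observed laws.

For instance, convex curves with slopes in a fixed bounded interval correspond to states $(y,v)$, ordered by $s\le t$, $v\le v'$ and $v(t-s)\le y'-y\le v'(t-s)$. Adding one potential outcome to the state describes the dose response itself.

**Corollary 2** (Dose Responses). *Fix $t_0$. A kernel $(\tilde P_\tau)$ on $E\times E$ is the law of $(Y,Y_{t_0})$ given $T=\tau$, in some joint explanation obeying $\preceq$, if and only if the following hold.*

1. *For almost every $\tau$, its first marginal is $P_\tau$.*
2. *For almost every $\tau$, it is carried by pairs $(y,v)$ with $(\tau,y)\preceq(t_0,v)$ if $\tau<t_0$, and with $(t_0,v)\preceq(\tau,y)$ if $\tau>t_0$.*
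3. *It satisfies condition 3 of Theorem 1 for the order that applies $\preceq$ to $(\tau,y)$ and keeps $v$ fixed.*

These constraints are linear in $\tilde P$. Sharp bounds on $\mathbb E f(Y_{t_0})$, for bounded measurable $f$, are thus the values of an infinite linear program that involves no distribution over curves.

Some questions have explicit answers. Suppose $Y=1$ is an adverse event. A person whose curve is not nondecreasing benefits from some increase in dose.

**Corollary 3** (How Many Must Benefit). *Let $Y$ be binary, with continuous risk $r(t)=P_t(Y=1)\le\frac14$. Put*

$$\epsilon(\tau)=\max_{s\le t}\ \Gamma^{-|\tau-s|}\big[r(s)-\Gamma^{t-s}r(t)\big].$$

*In any joint explanation, every event $B$ containing all individuals whose curves are not nondecreasing has $K_\tau(B)\ge\epsilon(\tau)$. One explanation and one such event attain equality for all $\tau$.*

### 2.2 PERSONAL NADIRS.

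Now let $Y\in[0,1]$, with larger values worse. A *J-explanation* is a joint explanation with a jointly measurable phase $\sigma_t(z)\in\{-1,+1\}$ that is nondecreasing in $t$. Each curve must be nonincreasing while $\sigma_t=-1$ and nondecreasing while $\sigma_t=+1$. Either phase may be empty.

The personal nadir is $N=\inf\{t:\sigma_t=+1\}$, with $N=1$ if the set is empty. If a curve has a flat bottom, $N$ is a designated point of it. We call a person *overdosed* if $T>N$.

**On notation.** Let $G$ be the distribution function of the Laplace density $\frac12e^{-|x|}$, and put

$$g_\ell(q)=G\big(G^{-1}(q)+\ell\big),\qquad g_\ell(0)=0,\quad g_\ell(1)=1.$$

This is an increasing, $e^{|\ell|}$-Lipschitz bijection of $[0,1]$. Its inverse is $g_{-\ell}$, and $1-g_\ell(q)=g_{-\ell}(1-q)$.

Write $S(t,y)=P_t(Y>y)$, and $S(I,y)=\mathbb P(Y>y\mid T\in I)$ for an interval $I$. Let $I_m(t)$ be the dyadic bin of length $2^{-m}$ containing $t$. Call $t$ *regular* if $2^m\,\mathbb P(T\in I_m(t))\to p(t)$ and $S(I_m(t),y)\to S(t,y)$ for every rational $y$. By martingale convergence, almost every dose is regular.

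**Chains.** People with $Y>y$ at dose $t$ are either on their rising branch or on their falling branch. As the dose increases, only confounding can shrink the first group or enlarge the second. We alternate these two observations.

A *chain* is a finite sequence of points $(t_j,y_j)$, with regular doses $t_0\le\dots\le t_k$ and rational levels $y_j$. Write $S_j=S(t_j,y_j)$ and $\ell_j=L(t_{j+1}-t_j)$. The values of the chain start at $v_0=0$, and each step uses one of the rules

$$\begin{aligned}v_{j+1}&=g_{-\ell_j}(v_j)&&\text{if }y_{j+1}\le y_j,\\ v_{j+1}&=\big[S_{j+1}-g_{\ell_j}([S_j-v_j]_+)\big]_+&&\text{if }y_{j+1}\ge y_j.\end{aligned}\tag{3}$$

Either rule may be used when the levels agree. Let $\underline c(t,y)$ be the supremum of $v_k$ over chains ending at $(t,y)$. Abbreviate $\underline c(t)=\underline c(t,-1)$.

**Theorem 4** (J-shaped Responses). *A J-explanation exists if and only if $\underline c(t,y)\le S(t,y)$ for all regular $t$ and rational $y$. In that case every J-explanation satisfies*

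$$\mathbb P(T>N,\ Y>y\mid T=t)\ \ge\ \underline c(t,y) \tag{4}$$

*for almost every $t$ and all rational $y$. For every $\delta\in[0,1]$, it also satisfies*

$$\mathbb P(T-N>\delta)\ \ge\ \int_\delta^1 g_{-L\delta}\big(\underline c(\tau-\delta)\big)\,p(\tau)\,d\tau. \tag{5}$$

*A single J-explanation, with a scalar confounder, attains all these bounds simultaneously.*

Reversing the dose axis gives the corresponding bound $\underline a(t)$ for underdosing. Mixtures of J-explanations with fixed weights are J-explanations. The identified set for the overdosed share $\mathbb P(T>N)$ is therefore exactly

$$\left[\int_0^1\underline c(t)\,p(t)\,dt,\ \ 1-\int_0^1\underline a(t)\,p(t)\,dt\right].$$

For a symmetric hump in risk, the confounding needed to flip a J has a closed form.

**Corollary 5** (Flipping the Curve). *Let $Y$ be binary. Suppose its risk $r$ takes values in $(0,\frac12]$ and is differentiable, log-concave and symmetric about $\frac12$. A J-explanation exists if and only if*

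$$r(\tfrac12)/r(0)\le2\sqrt\Gamma.$$

## 3 COMPUTING THE BOUNDS FROM A SAMPLE

**Exact tests.** Consider independent draws $(X_i,T_i,Y_i)$ with a discrete covariate $X$ and $Y\in[0,1]$. Strata may have any sizes, and outcomes may be tied. Let $H_\Gamma$ be the hypothesis that each stratum has a first-order explanation with nondecreasing curves. Define the inversion set

$$\mathrm{Inv}(Y)=\{(i,j):X_i=X_j,\ T_i<T_j,\ Y_i>Y_j\}.$$

An *inversion statistic* $R(Y)$ is a function of this set that is nondecreasing under inclusion. It may depend arbitrarily on the doses and strata. Weighted Kendall statistics are examples.

**Theorem 6** (Exact Worst Case). *Let $Y_i^*=\xi_i-LT_i$, where the $\xi_i$ are standard Laplace variables, independent of each other and of the data. Under $H_\Gamma$, every inversion statistic satisfies*

$$\mathbb P\big(R(Y)\ge u\mid X,T\big)\le\mathbb P\big(R(Y^*)\ge u\mid X,T\big)\quad\text{for all }u.$$

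*Equality holds for all $R$ and $u$ in one population that has no treatment effect and satisfies the joint δMSM.*

*For i.i.d. sampling from one stratum, there is an explicit sequence of inversion statistics whose resulting p-values tend to zero in probability whenever $\Gamma<\Gamma^\star$.*

The sharp p-value can thus be computed by simulating a Laplace regression. By Theorem 1, no valid test of $H_\Gamma$ has power above its level when $\Gamma\ge\Gamma^\star$. The test therefore has the largest possible design sensitivity, in the sense of Rosenbaum [2004].

For a pair with dose gap $\Delta$ and $\ell=L\Delta$, the worst inversion probability is $1-\frac14(2+\ell)e^{-\ell}$. Since $\tanh(\ell/2)\le\ell/2$, its odds are at most $\Gamma^\Delta$. Conditioning on the two hidden confounders gives only the bound $\Gamma^{2\Delta}$.

**Confidence bounds.** For dyadic bins of equal length, put $\ell(I,J)=L(\sup J-\inf I)$ if $I$ lies to the left of $J$, and put $\ell(I,I)=0$.

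> **Algorithm 1:** Lower confidence bounds on overdosing.
>
> **input:** $n$ i.i.d. draws from one stratum, $\Gamma$, and a level $\alpha$.
>
> 1. Set $m=\lceil\frac13\log_2n\rceil$. In each bin $I$ of length $2^{-m}$, compute the count $n_I$ and the empirical tail $\hat S(I,y)$.
> 2. Let $S^\pm=\hat S\pm\sqrt{\log(2^{m+1}/\alpha)/(2n_I)}$, clipped to $[0,1]$. In empty bins take $S^-=0$ and $S^+=1$.
> 3. Form chains with bins in place of doses. In (3), use $\ell(I_j,I_{j+1})$, $S^-_{j+1}$ and $S^+_j$. Let $\hat c(I,y)$ be the largest terminal value at $(I,y)$.
> 4. Reject J-shapes if $\hat c>S^+$ anywhere.
>
> **output:** the decision and the bounds $\hat c$.

**Theorem 7** (Validity and Sharpness). *Algorithm 1 takes polynomially many arithmetic operations in $n$. With probability at least $1-\alpha$, the following holds simultaneously for all $\Gamma$ and all J-explanations at that $\Gamma$: the algorithm does not reject, and*

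$$\hat c(I,y)\le\mathbb P(T>N,\ Y>y\mid T\in I)\quad\text{for all }I,y.$$

*Now fix $\Gamma$ and $\alpha$, and let $n\to\infty$. If no J-explanation exists, the rejection probability tends to one. For each regular $t$, rational $y$ and $\eta>0$, the probability that $\hat c(I_m(t),y)>\underline c(t,y)-\eta$ also tends to one.*

## 4 A SYNTHETIC EXAMPLE

Take a binary outcome with observed risk $r(t)=0.03\exp(4t^2-2t)$. The risk falls by 22% between doses $0$ and $\frac14$, and then rises.

**Could nobody benefit?** By Theorem 1, this is possible exactly when $\Gamma^tr(t)$ is nondecreasing. Hence $\Gamma^\star=e^2$. Comparing abstainers only with the lowest-risk group would suggest $\Gamma=e$.

**How many must benefit?** For $L<2$, Corollary 3 gives the sharp share among abstainers, $\epsilon(0)=0.03\,(1-e^{-(2-L)^2/16})$.

**Who is overdosed?** Assume J-shaped curves, let $L<6$, and put $t_+=(2+L)/8$. Consider people with the adverse event at a dose $t>t_+$. One step of the second rule in (3), from $(t_+,0)$ to $(t,0)$, shows that at least a fraction $1-e^{-4(t-t_+)^2}$ of them are overdosed. At $\Gamma=e^2$, this fraction approaches 63% at the highest dose.

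## 5 DISCUSSION

Sharpness here refers to Definition 2 and to curves that may jump or have flat stretches. Adding the anchor assumption, differentiable propensities or smooth curves preserves the validity of every refutation, bound and test, but they need no longer be sharp. The sample procedures require covariate strata. Theorem 7 gives no convergence rate. For convex curves we obtain an exact linear feasibility problem, but no closed form.

**Ethical implications.** These bounds count people who benefit or are overdosed. They do not identify those people. Compatibility with a shape is also not evidence that the shape is true.

**Future work.** We leave open whether first-order and joint explanations have the same testable implications for J-shaped curves. Vector treatments are another direction, since our construction uses the linear order of doses.

## 6 CONCLUSION

Under the δMSM, two relative-risk inequalities decide whether hidden confounding can reconcile the data with an order hypothesis. For J-shaped responses under the joint model, chains of such inequalities decide the question and give sharp bounds on overdosing. For scalar monotone and J-shaped responses, these characterizations lead to finite-sample inference without a propensity model.

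## A PROOF OF THEOREM 1

Condition 2 implies condition 1. Under condition 1, $\{Y_s\in U_s\}\subseteq\{Y_t\in U_t\}$ for $s<t$. Applying (1) to the first event and to its complement gives (2) at all doses where the explanation matches the data.

Now assume condition 3. We construct a joint explanation.

**Step 1: two doses.** Fix $s<t$ in $\mathcal T_0$, and write

$$\Lambda=\Gamma^{t-s},\qquad \kappa(q)=\max\{q/\Lambda,\ 1-\Lambda(1-q)\},\qquad \mathcal R=\{(y,y'):(s,y)\preceq(t,y')\}.$$

For $A\subseteq E$, let $\mathcal R(A)$ be the set of $y'$ related to some $y\in A$. If $A$ is compact, the points above $\{s\}\times A$ form a closed up-set $U$ with $U_s\supseteq A$ and $U_t=\mathcal R(A)$. So (2) gives

$$P_t(\mathcal R(A))\ge\kappa(P_s(A)). \tag{6}$$

By inner regularity, the open set $\{y:\mathcal R(y)=\emptyset\}$ is therefore $P_s$-null.

Let $\mathcal M$ be the set of laws of $(y,y',h)$ on $\mathcal R\times[\Lambda^{-1},\Lambda]$ with $y\sim P_s$ and $\mathbb Eh=1$. It is convex and weakly compact. For $\mu\in\mathcal M$, define the probability measure $Q_\mu(B)=\mathbb E_\mu[h\,\mathbf 1_B(y')]$. The map $\mu\mapsto Q_\mu$ is affine and continuous. We claim that its image contains $P_t$.

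Take a continuous $\phi:E\to[0,1]$, and put $\psi(y)=\min_{y'\in\mathcal R(y)}\phi(y')$. The measurable maximum theorem supplies a Borel choice of minimizer [Aliprantis and Border, 2006, Theorem 18.19]. Couple $y\sim P_s$ with a uniform variable $V$ so that $\psi(y)$ is a nondecreasing function of $V$. Let $y'$ be the chosen minimizer. Set $h=\Lambda$ if $V\le1/(1+\Lambda)$, and $h=1/\Lambda$ otherwise.

This defines a law $\mu\in\mathcal M$ with $\mathbb E[h\,\mathbf 1\{V>1-q\}]=\kappa(q)$ for all $q\in[0,1]$. Hence

$$\int\phi\,dQ_\mu=\int_0^1\kappa\big(P_s(\psi>u)\big)\,du\ \le\ \int_0^1P_t(\phi>u)\,du=\int\phi\,dP_t.$$

The inequality follows from (6) and inner regularity, because every compact $A\subseteq\{\psi>u\}$ has $\mathcal R(A)\subseteq\{\phi>u\}$.

If $P_t$ lay outside the compact convex image of $\mathcal M$, separation would give a continuous $\phi$ with $\int\phi\,dP_t<\int\phi\,dQ_\mu$ for every $\mu$. Rescaling $\phi$ into $[0,1]$ contradicts the last display. This proves the claim.

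**Step 2: finitely many doses.** Let $t_0<\dots<t_k$ lie in $\mathcal T_0$. For each consecutive pair, Step 1 gives a law $\mu_j$ with $Q_{\mu_j}=P_{t_{j+1}}$. Draw $y_{t_0}\sim P_{t_0}$. Given the past, draw $(y_{t_{j+1}},h_j)$ from $\mu_j(\cdot\mid y_{t_j})$. Put $w(t_j)=\prod_{i<j}h_i$. Then

$$\mathbb E\big[w(t_j)f(y_{t_j})\big]=\int f\,dP_{t_j} \tag{7}$$

for every bounded measurable $f$.

This follows by induction. If (7) holds at $j$, then under the law weighted by $w(t_j)$, the triple $(y_{t_j},y_{t_{j+1}},h_j)$ has law $\mu_j$. That gives (7) at $j+1$. Because the weights are positive, consecutive points are almost surely ordered under the unweighted law too. Transitivity orders all pairs.

Interpolate $\log w$ linearly, and extend it by constants. Then $w$ belongs to the set $\mathcal W$ of positive functions on $[0,1]$ with $w(0)=1$ and $L$-Lipschitz logarithm. This set is compact in the uniform norm.

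**Step 3: countably many doses.** Give probability measures on $E$ the weak topology. Choose a countable $D\subseteq\mathcal T_0$ such that $\{(t,P_t):t\in D\}$ is dense in $\{(t,P_t):t\in\mathcal T_0\}$. In particular, $D$ is dense in $[0,1]$.

Apply Step 2 to finite sets increasing to $D$, filling unused coordinates with a fixed point of $E$. The resulting laws on the compact metrizable space $E^D\times\mathcal W$ have a weak limit point $\nu$. Since the order is closed, $\nu$ is carried by the set $\mathcal Z$ of pairs $(y,w)$ for which $y$ respects the order on $D$.

For continuous $f$, identity (7) passes to the limit at every dose in $D$. Taking $f=1$ and using continuity in $\tau$ gives $\int w(\tau)\,d\nu=1$ for all $\tau$. Thus $dK_\tau=w(\tau)\,d\nu$ defines probability measures that satisfy (1) for every event.

**Step 4: all doses.** Fix a point of $\mathcal Z$ and a dose $t<1$. Suppose $a$ and $b$ are cluster points of $y_d$ as $d\downarrow t$ in $D$, with $d>t$. Interlacing the two sequences and using closedness gives $(t,a)\preceq(t,b)\preceq(t,a)$. Hence $a=b$, and compactness shows that the right limit exists. Left limits exist in the same way.

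Define $Y_t$ as the right limit for $t<1$, and $Y_1$ as the left limit. The curve obeys $\preceq$ by closedness. It is right-continuous on $[0,1)$, which gives joint measurability.

On each curve, the two limits differ at only countably many doses. Otherwise, for some $\eta>0$, jumps larger than $\eta$ would accumulate from one side and contradict the existence of a limit there. By Fubini's theorem, for almost every $t$ the two limits agree $\nu$-almost surely.

Take such an interior $t\in\mathcal T_0\setminus D$, and choose $d_n\in D$ with $(d_n,P_{d_n})\to(t,P_t)$. Then $y_{d_n}\to Y_t$ almost surely. Bounded convergence in (7) shows that $Y_t$ has law $P_t$ under $K_t$. ∎

## B PROOFS OF THE COROLLARIES

**Corollary 2.** For necessity, conditions 1 and 2 are immediate. Condition 3 follows by applying Theorem 1 to the state $(Y_t,Y_{t_0})$.

For sufficiency, Theorem 1 gives a joint explanation of $\tilde P$ with curves $(Y_t,V)$. All the $K_\tau$ have the same null sets. After deleting one null set, the ordering in condition 2 therefore holds on a countable dense set of doses. Transitivity extends it to every $t\ne t_0$. Redefine $Y_{t_0}=V$. This preserves both the order and the observed law. ∎

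**Corollary 3.** For almost all $s<t$,

$$K_s(B)\ge K_s(Y_s=1)-K_s(Y_t=1)\ge r(s)-\Gamma^{t-s}r(t).$$

Applying (1) to $B$ and using continuity of $r$ gives the bound.

For sharpness, put $b(s)=\min_{t\ge s}\Gamma^{t-s}r(t)$. Then $\Gamma^sb(s)$ is nondecreasing, $b\le r\le b+\epsilon\le\frac12$, and $\epsilon(\tau)\le\Gamma^{|\tau-\tau'|}\epsilon(\tau')$.

Take states $0\prec1$ and an incomparable state $*$, with masses $1-b-\epsilon$, $b$ and $\epsilon$. The up-sets $\{1\}$, $\{*\}$ and $\{1,*\}$ have mass at most $\frac12$ and satisfy the first inequality in (2). The up-set $\{0,1\}$ has mass at least $\frac12$ and satisfies the second. Theorem 1 realizes these state laws.

In states $0$ and $1$, let the outcome equal the state. In state $*$, set $Y_t=\mathbf 1\{V\epsilon(t)<r(t)-b(t)\}$, where $V$ is an independent uniform variable. The observed risk is then $r$. All curves outside state $*$ are nondecreasing, and that state has mass $\epsilon(\tau)$, for every $\tau$ by continuity. ∎

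**Corollary 5.** For $s<t<u$, a J-shaped binary curve with $Y_t=1$ has $Y_s=1$ or $Y_u=1$. By (1),

$$r(t)\le\Gamma^{t-s}r(s)+\Gamma^{u-t}r(u).$$

Letting $(s,t,u)\to(0,\frac12,1)$ proves necessity.

For sufficiency, it is enough to take $\Gamma=\max\{1,\ r(\frac12)/(2r(0))\}^2$. On $[0,\frac12]$, put $a(t)=\frac12r(\frac12)\Gamma^{t-1/2}$ and $c=r-a$. We claim that $c\ge0$ and that $\Gamma^tc(t)$ is nondecreasing.

If $\Gamma=1$, this holds because $r$ is nondecreasing on $[0,\frac12]$ and $a\le r(0)$. Otherwise $q=r/a$ is log-concave with $q(0)=1$ and $q(\frac12)=2$, so $q\ge1$. We need $r'+Lr\ge2La$. Where $q'\ge0$, this follows from $r'\ge Lr$. Where $q'<0$, log-concavity gives $q\ge2$, and it follows from $r'\ge0$.

On $[\frac12,1]$, set $a(t)=c(1-t)$ and $c(t)=a(1-t)$. On all of $[0,1]$, the function $\Gamma^{-t}a$ is now nonincreasing, $\Gamma^tc$ is nondecreasing, and $a,c\le\frac12$. Theorem 1 therefore realizes three linearly ordered states with masses $a$, $1-r$ and $c$. Assign them the outcomes $1,0,1$ and the phases $-1,-1,+1$. ∎

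## C PROOF OF THEOREM 4

**Lemma 8.** *If $B$ and its complement satisfy (1), then with $\ell=L|\tau-\tau'|$,*

$$g_{-\ell}(K_\tau(B))\le K_{\tau'}(B)\le g_\ell(K_\tau(B)).$$

*Proof.* Put $q(\tau)=K_\tau(B)$. If $q$ takes the value $0$ or $1$, it is constant. Otherwise $\log q$ and $\log(1-q)$ are $L$-Lipschitz, so $|q'|\le L\min(q,1-q)$ almost everywhere. Since $(G^{-1})'(q)=1/\min(q,1-q)$, the function $G^{-1}\circ q$ is $L$-Lipschitz. ∎

**Necessity.** In a J-explanation, define

$$c(t,y)=K_t(\sigma_t=+1,\ Y_t>y),\qquad a(t,y)=K_t(\sigma_t=-1,\ Y_t>y).$$

The first event grows with $t$ and the second shrinks. Both shrink with $y$. For $s\le t$ and $\ell=L(t-s)$, Lemma 8 gives

$$\begin{aligned}c(t,y')&\ge g_{-\ell}(c(s,y))&&\text{if }y'\le y,\\ a(t,y')&\le g_\ell(a(s,y))&&\text{if }y'\ge y.\end{aligned}\tag{8}$$

Let $c(I,y)$ and $a(I,y)$ denote averages over the law of $T$ given $T\in I$. Their sum is $S(I,y)$. They satisfy (8) for bins $I\le J$, with $\ell=\ell(I,J)$. For $I=J$, this is monotonicity in $y$. For $I<J$, the inequalities with this larger $\ell$ hold for every $s\in I$ and $t\in J$. They therefore hold for the infima and suprema over the bins, and hence for the averages.

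Given a chain, choose a subsequence of $m$ along which $c(I_m(t_j),y_j)\to c_j$ for every $j$. Regularity gives $a(I_m(t_j),y_j)\to S_j-c_j$, so $0\le c_j\le S_j$. Passing to the limit in the binned form of (8) and inducting through (3) gives $v_j\le c_j$.

This proves $\underline c\le S$. For almost every terminal dose $t$, martingale convergence gives $c_k=c(t,y)$ at every rational $y$. Hence $c\ge\underline c$ almost everywhere.

We have $\{N<t\}\subseteq\{\sigma_t=+1\}\subseteq\{N\le t\}$. The measures $K_\tau$ are equivalent, so $N$ has the same countable set of atoms under all of them. For $t$ outside this set, the three events agree almost surely under every $K_\tau$. This proves (4), and also $\mathbb P(T=N)=0$.

By Lemma 8, for almost every $\tau\ge\delta$,

$$K_\tau(N<\tau-\delta)\ge g_{-L\delta}\big(\underline c(\tau-\delta)\big).$$

Integrating proves (5).

**Sufficiency and sharpness.** Assume $\underline c\le S$, and put $\bar a=S-\underline c$. The rules in (3) are continuous and nondecreasing in $v_j$. Appending one step to a chain and taking suprema shows that $(\underline c,\bar a)$ satisfies (8) at regular doses and rational levels.

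Taking $s=t$ shows that both functions are nonincreasing in $y$. Their sum is $S(t,y)$. Each is therefore right-continuous along the rationals, constant for $y<0$, and zero for $y\ge1$. They are the tails of two measures on $[0,1]$ whose sum is $P_t$.

Give these measures the phases $\sigma=+1$ and $\sigma=-1$, respectively. Unfold the outcome by setting

$$W=\sigma(1+Y)\in[-2,-1]\cup[1,2],$$

and let $F_t$ be the distribution function of $W$. For rational $y\ge-1$, the events $\{W\le1+y\}$ and $\{W<-1-y\}$ have probabilities $1-\underline c(t,y)$ and $\bar a(t,y)$. These thresholds are dense in $\mathbb R$. By (8) and limits from the right,

$$F_t(u)\le g_{L(t-s)}(F_s(u))\quad\text{for all }u\text{ and all regular }s\le t. \tag{9}$$

Let $K_\tau$ be the law of $\xi-L\tau$, with $\xi$ standard Laplace. These measures satisfy (1). For regular $t$, define

$$W_t(z)=F_t^{-1}\big(G(z+Lt)\big),$$

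using the left-continuous quantile function. Under $K_t$, it has distribution function $F_t$. Moreover, $W_t(z)\le u$ is equivalent to $G(z+Lt)\le F_t(u)$. By (9), this implies $W_s(z)\le u$ for regular $s\le t$. So $W_t(z)$ is nondecreasing in $t$.

Extend it to all doses by taking the supremum over regular $s\le t$, with $\sup\emptyset=-2$. The result is monotone in $t$ and left-continuous in $z$, hence jointly measurable. Then $Y_t=|W_t|-1$ and $\sigma_t=\operatorname{sign}W_t$ form a J-explanation with equality in (4).

Finally, for regular $t$, the event $\{\sigma_t=+1\}$ is an upper half-line in $z$ with $K_t$-probability $\underline c(t)$. Its $K_\tau$-probability is exactly $g_{-L(\tau-t)}(\underline c(t))$. This gives equality in (5). ∎

## D DETAILS ON THE SAMPLE PROCEDURES

We use the inequality of Massart [1990]. The empirical distribution function of $k$ i.i.d. real variables has uniform error exceeding $\eta$ with probability at most $2e^{-2k\eta^2}$. It applies within each bin, conditionally on the bin memberships.

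**Proof of Theorem 6.** Within a stratum, now write $F_t$ for the distribution function of $P_t$. Under $H_\Gamma$, we have $\{Y_t\le y\}\subseteq\{Y_s\le y\}$ for $s<t$. Lemma 8 gives

$$F_t(y)\le g_{L(t-s)}(F_s(y)) \tag{10}$$

on a full-measure set of doses.

Conditionally on doses and strata, generate the outcomes as $Y_i=F_{T_i}^{-1}(G(\xi_i))$. Suppose $(i,j)\in\mathrm{Inv}(Y)$, and put $y=Y_j$ and $\ell=L(T_j-T_i)$. Then $F_{T_i}(y)<G(\xi_i)$, so

$$G(\xi_j)\le F_{T_j}(y)\le g_\ell(F_{T_i}(y))<G(\xi_i+\ell).$$

Hence $Y_j^*<Y_i^*$. We have shown $\mathrm{Inv}(Y)\subseteq\mathrm{Inv}(Y^*)$, which proves the inequality. Equality holds when $K_\tau$ is the law of $\xi-L\tau$ and $Y_t(z)=G(z)$ for all $t$.

For consistency, use the bins of Algorithm 1 that hold at least $\sqrt n$ units. Define

$$R=\max_{I<J}\ \max_{A\times B\subseteq\mathrm{Inv}(Y)}\left[\frac{|B|}{n_J}-g_{\ell(I,J)}\Big(1-\frac{|A|}{n_I}\Big)\right],$$

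where $A$ and $B$ range over sets of units in $I$ and $J$. Put $R=0$ if there is no such pair of bins. This is an inversion statistic. Optimizing over $A$ and $B$ gives

$$R=\max_{I<J}\ \sup_y\ \big[\hat F_J(y)-g_{\ell(I,J)}(\hat F_I(y))\big],$$

where $\hat F_I$ is the empirical distribution function in bin $I$.

For the reference sample $Y^*$, the population version of each bracket is nonpositive, by (10) and the binning argument in §C. Massart's inequality, a union bound and the Lipschitz property of $g_\ell$ give $R(Y^*)\to0$ in probability. For every $\eta>0$, the conditional probability $\mathbb P(R(Y^*)\ge\eta\mid T)$ therefore also tends to zero in probability.

Suppose $\Gamma<\Gamma^\star$. Then (10) fails for some regular $s<t$ and some rational $y$. Otherwise, by limits it would hold for all half-lines and imply (2), contradicting Theorem 1. The bins containing $s$ and $t$ hold on the order of $n^{2/3}$ units. Their bracket at $y$ converges in probability to a positive constant, so the p-value tends to zero. ∎

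**Proof of Theorem 7.** The bands $S^\pm$ are constant on at most $n+1$ common intervals of levels. One rational level from each interval suffices, giving at most $2^m(n+1)$ nodes.

Every step is nondecreasing in the incoming value. A step within one bin never raises that value, because $S^-(I,y')\le S^+(I,y)$ for $y'\ge y$. Any loop stays within one bin, so it can be deleted without lowering the terminal value. Repeated relaxation of all edges therefore computes $\hat c$ in at most as many sweeps as there are nodes.

By Massart's inequality, with probability at least $1-\alpha$ we have $S^-\le S\le S^+$ in every bin and at every level. This event does not depend on $\Gamma$ or on the explanation. On it, induction with the binned form of (8) gives

$$v_j\le c(I_j,y_j)\le S^+(I_j,y_j)$$

along every chain. This proves validity.

Finally, fix a population chain and replace each dose by its bin. At regular doses, the bin counts are of order $n^{2/3}$, the band widths tend to zero, and the empirical tails converge to $S_j$ in probability. The values of the empirical chain therefore converge to those of the population chain.

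If no J-explanation exists, Theorem 4 supplies a chain with $v_k>S_k$, so the rejection probability tends to one. For the last assertion, choose a chain ending at $(t,y)$ with $v_k>\underline c(t,y)-\eta/2$. ∎
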